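# Copies, Lookahead, and Prophecies in the Verification of Approximate Opacity via Barrier Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmented barrier certificates prove a $\forall\exists$ hyperproperty by building the witness trace causally, so they can fail on systems that satisfy the property. Finite-state verification offers three remedies: looking $L$ steps ahead, receiving one of $P$ prophecy symbols per step, and keeping $k$ candidate copies of the witness. This paper determines how these resources trade against each other when $\delta$-approximate initial-state opacity is certified for two classes of exactly opaque systems. Certificates and prophecies may be arbitrary functions, and a finite message at time zero is free.

The first class consists of stable linear systems with bounded inputs whose secret is which of two input matrices is in use, the non-secret mode being square and of relative degree one. For every such system and all $L$ and $P$, an explicit formula in the unstable zeros gives the least $k$ up to a factor $\delta^{-o(1)}$. The second class consists of systems whose non-secret dynamics are bounded and contracting, with $\nu$ unobserved dimensions. Here $kP^{L+1}\ge c\,\delta^{-\nu}$ always suffices, and one fixed quadratic system requires $kP^{L+1}\ge(3(L+1)\delta)^{-\nu}$. For finite-state systems we obtain the worst-case trade-off exactly.

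## 1. Introduction

Many security requirements on cyber-physical systems compare several executions. Initial-state opacity is a typical example. It asks that every run from a secret state have a *witness*, namely a run from a non-secret state that looks the same to an intruder. Since sensors have finite precision, one usually asks only that the two output sequences stay within a distance $\delta$ [YZL21]. In HyperLTL [CFK+14], this is a formula with prefix $\forall\exists$.

Anand, Murali, Trivedi, and Zamani [AMTZ21] verify such formulae on continuous state spaces with *augmented barrier certificates* (ABCs). They replace the formula by a turn-based game, in which Abelard extends the universal trace by one step and Eloise answers with one step of the witness. An ABC certifies that Eloise wins. The reduction is sound but loses information, because the formula lets the witness depend on the whole future of Abelard's trace.

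No choice of template or polynomial degree repairs this loss, so the game itself has to change. In the finite-state setting, Eloise is given lookahead, prophecies about the future, or several copies of the witness among which she decides later. It is natural to ask how far these remedies can improve ABCs, and whether a little of each can replace a large amount of one.

**Contributions.** We define ABCs with lookahead $L$, $P$ prophecy symbols per step, and $k$ copies. They may depend on the entire history, and they receive an additional finite message at time zero. Let $k^*$ be the least $k$ for which $\delta$-approximate opacity has such a certificate. Put $\ell=\log_2(1/\delta)$ and $b=\log_2P$. All our systems are exactly opaque, so the bounds measure only the cost of the proof method.

Our main result (Theorem 4.2) covers stable linear systems with a secret and a non-secret input matrix. The input set is a compact neighbourhood of the origin, and the non-secret mode is square with relative degree one. Let $\lambda_1,\dots,\lambda_d$ be the unstable zeros of that mode which the secret mode excites, and let $h_i=\log_2|\lambda_i|$. Then, uniformly in $L$ and $P$,

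$$\log_2k^*=\max_{D\ge0}\Big[\sum_{i=1}^d\min\{h_iD,\ (\ell-h_iL)_+\}-bD\Big]+O(\sqrt\ell\,\log\ell).$$

In particular, without lookahead and prophecies, the single witness copy of [AMTZ21] has to be replaced by $\delta^{-d+o(1)}$ copies.

We then consider systems with bounded contracting non-secret dynamics and $\nu$ unobserved dimensions (Theorem 4.4). Their worst-case trade-off is $\log_2k+b(L+1)=\nu\ell$, up to $O(\log(L+2))$. It is attained by a quadratic system for which no fixed $L,P,k$ work at all precisions. In the linear class the resources combine more favourably, since $\sqrt{\log_2k}+\sqrt{bL}=\sqrt{d\ell}$ suffices up to lower-order terms. Proposition 4.5 gives the exact finite-state counterpart of the worst-case law. The proofs are collected in the Appendix.

**Related Literature.** Barrier certificates for approximate opacity originate in [LZ21]. Exact opacity of linear systems with unconstrained inputs is characterized through the weakly unobservable subspace in [JK22].

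Prophecy variables are due to Abadi and Lamport [AL91] and were brought to HyperLTL games in [CFST19]. Beutner and Finkbeiner [BF22] prove that finitely many prophecies make the game complete for $\forall^*\exists^*$ formulae on finite systems. For safety formulae they bound the number of prophecies logarithmically, which corresponds to the case $L=0$, $k=1$ of Proposition 4.5. Winter and Zimmermann [WZ25] extend completeness to all prefixes. Our copies are the pebbles of Etessami's multi-pebble simulation [Ete02], and simulations with lookahead are compared with them in [CM13, HLL14]. These works concern finite state spaces.

Our proofs borrow several ideas. Solving unstable zero dynamics backwards in time is stable inversion [DCP96], and its exponentially accurate truncation by preview appears in [ZD99]. Sums of logarithms of unstable eigenvalues are the thresholds of data-rate theorems [NE04, TM04], and rate-limited preview is studied for disturbance attenuation in [MDD07]. The lookahead-only and prophecy-only cases of our formula are thus what these results would suggest. We also use fooling sets from communication complexity [KN97] and coding by residues for a decoder with side information [ZSE02]. To our knowledge, the joint trade-offs are new, as is the number of copies needed below those thresholds.

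## 2. Problem Definition

Logarithms have base 2, $\|\cdot\|$ is the maximum norm, and $a_+=\max\{a,0\}$. Time ranges over $\mathbb N=\{0,1,\dots\}$.

### 2.1. Systems and Approximate Opacity

A system is a tuple $\mathfrak S=(X,W,f)$, where $X$ is a subset of a Euclidean space and $f:X\times W\to X$. Its runs satisfy $x(t+1)=f(x(t),w(t))$ with $w(t)\in W$. We fix a nonempty secret set $X_s\subseteq X$ and a linear output map $C$. Approximate initial-state opacity is the formula

$$\phi_\delta=\forall\pi\,\exists\pi'.\ \mathit{secret}_\pi\to\big(\neg\mathit{secret}_{\pi'}\wedge\mathsf G(\|Cx_\pi-Cx_{\pi'}\|\le\delta)\big).$$

A *play* is a pair $a=(x(0),w)\in X_s\times W^{\mathbb N}$, and $x$ denotes its run. A *$\delta$-witness* of $a$ is a run $x'$ with $x'(0)\notin X_s$ and $\|Cx(t)-Cx'(t)\|\le\delta$ for all $t$. Thus $\phi_\delta$ says that every play has a $\delta$-witness. For $\delta=0$ we speak of *exact* witnesses and *exact* opacity.

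### 2.2. Augmented Barrier Certificates

For $\phi_\delta$, an ABC in the sense of [AMTZ21] is a function $\mathbb B:X^2\to\mathbb R$ with three properties:

- It is nonpositive on pairs consisting of a secret and a non-secret state with $\delta$-close outputs.
- It is positive on pairs whose outputs are more than $\delta$ apart.
- For all $x,w,x'$ there is $w'$ with $\mathbb B(f(x,w),f(x',w'))\le\mathbb B(x,x')$.

We now add the three resources. Throughout, $L\ge0$ and $P,k\ge1$ are integers.

**Definition 2.1 (Prophecies and views).** A *prophecy* assigns to each play $a$ an *opening message* $\mu_a$ from a finite set and a sequence $\alpha_a\in\{1,\dots,P\}^{\mathbb N}$. The *view* of $a$ at time $t$ is

$$v_t(a)=\big(t,\ x(0),\ w(0),\dots,w(t+L-1),\ \mu_a,\ \alpha_a(0),\dots,\alpha_a(t-1)\big).$$

For every play $a$, we call $v_{t+1}(a)$ a *successor* of $v_t(a)$.

A view at time $t$ determines all earlier views and the states $x(0),\dots,x(t+L)$. The prophecy is an arbitrary function of the infinite play. Both the prophecy and the set of opening messages may depend on $\delta,L,P,k$.

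**Definition 2.2 (Extended ABCs).** A *list* is a nonempty set of at most $k$ states. An *$(L,P,k)$-ABC* for $\phi_\delta$ consists of a prophecy and a real function $\mathcal B(v,S)$ of views and lists such that:

1. For every view $v$ at time 0 there is a list $S\subseteq X\setminus X_s$ with $\mathcal B(v,S)\le0$.
2. If $v$ is a view at time $t$ and $\|Cx(t)-Cx'\|>\delta$ for some $x'\in S$, then $\mathcal B(v,S)>0$.
3. For all $v$ and $S$ and every successor $v'$ of $v$, there is a list $S'\subseteq f(S,W)$ with $\mathcal B(v',S')\le\mathcal B(v,S)$.

Condition 3 lets Eloise discard some copies and duplicate others. On an exactly opaque system, an ordinary ABC gives the $(0,1,1)$-ABC $\mathcal B(v,\{x'\})=\mathbb B(x(t),x')$.

**Lemma 2.3.** *An $(L,P,k)$-ABC for $\phi_\delta$ exists if and only if, for some prophecy, there are lists $S(v)$ such that every play $a$ has a $\delta$-witness with $x'(t)\in S(v_t(a))$ for all $t$. In particular, its existence implies $\phi_\delta$.*

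**Remark 2.4.** By this lemma, our lower bounds apply to every method that yields a winning strategy in the turn-based game, whatever automaton, memory, or number of certificates it uses. Adding $j$ Boolean prophecy variables as in [BF22] corresponds to $P=2^j$.

Merely enlarging the self-composition gains nothing. If Eloise steers finitely many traces causally and one of them is always a witness, its index can go into the opening message, which gives a $(0,1,1)$-ABC. Copies help only because they can be duplicated.

### 2.3. The Trade-off Problem

**Problem 2.5.** Given an exactly opaque system, determine the least $k=k^*(\delta,L,P)$ for which $\phi_\delta$ has an $(L,P,k)$-ABC.

## 3. Bounds on Extended Certificates

### 3.1. Fooling Blocks

All our lower bounds come from one counting argument. Abelard repeatedly plays a block of inputs that begins just beyond Eloise's lookahead.

**Lemma 3.1.** *Fix $x(0)\in X_s$, a prefix $w^0\in W^L$, an integer $D\ge1$, and a finite nonempty set $\mathcal U\subseteq W^D$. Consider the plays with inputs $w^0\beta_0\beta_1\cdots$, where $\beta_j\in\mathcal U$. Suppose that whenever two of them first differ in block $\beta_j$, no $\delta$-witness of one coincides at time $jD$ with a $\delta$-witness of the other. Then every $(L,P,k)$-ABC for $\phi_\delta$ satisfies $kP^D\ge|\mathcal U|$.*

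### 3.2. Certificates from Predicted Lists

For the upper bounds, contraction lets Eloise work with approximate witnesses.

**Assumption 3.2.** There is a set $X_c$ with $X\setminus X_s\subseteq X_c\subseteq X$ and $f(X_c,W)\subseteq X_c$. Moreover, for some norm $|\cdot|$ and some $\rho\in[0,1)$,

$$|f(x,w)-f(\tilde x,w)|\le\rho|x-\tilde x|\qquad\text{for all }x,\tilde x\in X_c,\ w\in W.$$

We scale the norm so that $\|Cx\|\le|x|$, and put $\varepsilon=(1-\rho)\delta/2$. An *$\varepsilon$-chain* for a play is a finite sequence $y(0),\dots,y(t)$ in $X_c$ with the following properties, where distances between states are measured by $|\cdot|$:

- $y(0)$ is within $\varepsilon$ of a non-secret state;
- each $y(s+1)$ is within $\varepsilon$ of a point of $f(y(s),W)$;
- $\|Cy(s)-Cx(s)\|\le\varepsilon$ for all $s\le t$.

**Lemma 3.3.** *Let Assumption 3.2 hold and let $\delta>0$. Suppose that, for some prophecy, there are sets $Y(v)\subseteq X_c$ of at most $k$ points with the following property: for every play $a$ and every $t$, some $\varepsilon$-chain satisfies $y(s)\in Y(v_s(a))$ for all $s\le t$. Then $\phi_\delta$ has an $(L,P,k)$-ABC. On lists $S\subseteq X_c$ it has the form*

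$$\mathcal B(v,S)=\min\big\{1,\ \big(d_H(S,Y^\circ(v))-\delta/2\big)_+\big\},\tag{3.1}$$

*where $Y^\circ(v)\subseteq Y(v)$ and $d_H$ is the Hausdorff distance for $|\cdot|$.*

## 4. The Trade-offs

### 4.1. Systems with Linear Modes

Consider the following system on $X=\mathbb R^n\times\{0,1\}$:

$$x(t+1)=Ax(t)+\big(\theta B_1+(1-\theta)B_0\big)w(t),\qquad\theta\text{ constant}.\tag{4.1}$$

The output is $Cx\in\mathbb R^m$, and the secret states are those with $\theta=1$. The secret may record, for instance, which of two actuators is in use.

**Assumption 4.1.** The matrix $A$ has spectral radius less than 1. The set $W\subseteq\mathbb R^m$ is compact and contains 0 in its interior. The matrix $CB_0$ is invertible. System (4.1) is exactly opaque.

Put

$$K=B_0(CB_0)^{-1},\qquad Z=(I-KC)A,\qquad F=(I-KC)B_1.$$

Let $\Pi_u$ be the spectral projection of $Z$ for its eigenvalues of modulus greater than 1, and let $\Pi_s=I-\Pi_u$. Let $V$ be the smallest $Z$-invariant subspace containing the range of $E=\Pi_uF$. Write $d=\dim V$ and $\Lambda=Z|_V$. We call the eigenvalues $\lambda_1,\dots,\lambda_d$ of $\Lambda$ the *active zeros*, and set $h_i=\log|\lambda_i|>0$.

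To interpret them, let $G_\theta(z)=C(zI-A)^{-1}B_\theta$. The quadruple $(Z,F,(CB_0)^{-1}CA,(CB_0)^{-1}CB_1)$ realizes $G_0^{-1}G_1$. Its unstable modes are observable, because an eigenvector of $Z$ in $\ker CA$ is an eigenvector of $A$ for the same eigenvalue. Hence the active zeros are the poles of $G_0^{-1}G_1$ of modulus greater than 1. Complex zeros, repeated zeros, and zeros of $G_0$ on the unit circle are all allowed.

With $\ell=\log(1/\delta)$ and $b=\log P$, define

$$\Psi=\max_{D\in[0,\infty)}\Big[\sum_{i=1}^d\min\{h_iD,\ (\ell-h_iL)_+\}-bD\Big].\tag{4.2}$$

**Theorem 4.2.** *Under Assumption 4.1 there is a constant $c$, depending only on the system, such that for all $\delta\in(0,1/4]$, $L\ge0$, and $P\ge1$,*

$$\Psi-c\log\ell\ \le\ \log k^*(\delta,L,P)\ \le\ \Psi+c\sqrt\ell\,\log\ell.$$

The formula can be read as follows. In the direction of $\lambda_i$, the state of any witness must encode $\ell$ bits about Abelard's future. Lookahead supplies $h_iL$ of them, and Abelard reveals the rest at $h_i$ bits per step. Over $D$ steps the prophecy supplies $bD$ bits, and the copies must cover the largest deficit.

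**Corollary 4.3.** *Let Assumption 4.1 hold with $d\ge1$. In (a) and (b), fix $P$ and $\tau\ge0$, and let $\delta\to0$ with $L=\tau\ell+o(\ell)$.*

*(a) If $P=1$ and $\tau=0$, then $k^*=\delta^{-d+o(1)}$.*

*(b) If $b<\sum_{i:\tau h_i<1}h_i$, then $k^*\ge\delta^{-c'}$ for some $c'>0$ and all small $\delta$. If $b>\sum_{i:\tau h_i\le1}h_i$, or if $\tau h_i>1$ for all $i$, then $k^*=1$ for all small $\delta$.*

*(c) For all $\delta\le1/4$, $L$, and $P$,*

$$\log k^*\le\big(\sqrt{d\ell}-\sqrt{bL}\big)_+^2+c\sqrt\ell\,\log\ell.$$

Part (b) describes a staircase in the $(\tau,b)$-plane. Above it one copy suffices, and below it a power of $1/\delta$ is needed.

### 4.2. Contracting Systems

The square-root law fails once the zeros can vary with time. For $\nu\ge1$, let $\mathfrak S_\nu$ have states $(y,r,z,\theta)\in[-2,2]^\nu\times[0,1]\times[-1,1]^\nu\times\{0,1\}$, inputs $(u,\sigma)\in[-1,1]^\nu\times[0,1]$, and quadratic dynamics

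$$y^+=\theta u+(1-\theta)z-\sigma u,\qquad r^+=\sigma,\qquad z^+=u,\qquad\theta^+=\theta.\tag{4.3}$$

The output is $(y,r)$, and the secret states are those with $\theta=1$.

**Theorem 4.4.** *(a) Let an exactly opaque system satisfy Assumption 3.2 with $X_c$ bounded. Suppose that each fibre of $C$ in $X_c$ lies in an affine subspace of dimension at most $\nu$. Then there is a constant $c$ such that, for $\delta\in(0,1]$, the formula $\phi_\delta$ has an $(L,P,k)$-ABC whenever*

$$kP^{L+1}\ge c\,\delta^{-\nu}.$$

*(b) The system $\mathfrak S_\nu$ satisfies these hypotheses. For every $\delta>0$, each of its $(L,P,k)$-ABCs for $\phi_\delta$ satisfies*

$$kP^{L+1}\ge\big(3(L+1)\delta\big)^{-\nu}.$$

A certificate for $\phi_0$ is a certificate for every $\phi_\delta$. Hence the exact opacity of $\mathfrak S_\nu$ has no $(L,P,k)$-ABC for any finite $L,P,k$.

To compare the two laws, fix $P\ge2$ and choose $L$ with $bL\sim\nu\ell/4$. A system satisfying Assumption 4.1 with $d=\nu$ then needs at most $\delta^{-\nu/4+o(1)}$ copies, whereas $\mathfrak S_\nu$ needs $\delta^{-3\nu/4+o(1)}$.

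For finite systems the same arguments lose nothing.

**Proposition 4.5.** *Consider an exactly opaque finite system in which, among the states reachable from non-secret states, at most $N$ share any output value. Then $\phi_0$ has an $(L,P,k)$-ABC whenever $kP^{L+1}\ge N$. For each $N$ there is such a system for which this condition is also necessary, for all $L,P,k$.*

## 5. Case Studies

### 5.1. A Planar System

Fix $\lambda>1$ and $W=[-1,1]$, and observe $x_1$ in

$$x_1^+=x_2+\big(\theta(\lambda-1)+1-\theta\big)w,\qquad x_2^+=-(1-\theta)\lambda w.\tag{5.1}$$

Here $Z=\operatorname{diag}(0,\lambda)$ and $F=(0,\lambda(\lambda-1))^\top$, so $\lambda$ is the only active zero. The difference $e=x-x'$ between a secret run with input $w$ and a non-secret run with input $w'$ obeys

$$e_1^+=e_2+(\lambda-1)w-w',\qquad e_2^+=\lambda w'.$$

The weighted average $\omega(t)=(\lambda-1)\sum_{s\ge0}\lambda^{-s-1}w(t+s)$ lies in $[-1,1]$ and satisfies $\omega(t+1)=\lambda\omega(t)-(\lambda-1)w(t)$. Choosing $e(0)=(0,-\lambda\omega(0))$ and $w'(t)=-\omega(t+1)$ gives $e_1\equiv0$. The system is therefore exactly opaque.

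**Proposition 5.1.** *For system (5.1):*

*(a) An $(L,1,1)$-ABC for $\phi_\delta$ exists if and only if $\delta\ge(\lambda-1)\lambda^{-L}$.*

*(b) For fixed $L$ and $P$, an $(L,P,1)$-ABC for $\phi_\delta$ exists for every $\delta>0$ if and only if $P\ge\lambda$.*

Thus ordinary ABCs certify no precision below $\lambda-1$, which Eloise already achieves by applying zero input.

### 5.2. Prescribed Zeros

Given real numbers $\lambda_1,\dots,\lambda_d>1$, take a shift register of length $d+1$ with $W=[-1,1]$ and

$$G_0(z)=z^{-1}\prod_i(1-\lambda_iz^{-1}),\qquad G_1(z)=z^{-1}\prod_i(\lambda_i-1).$$

Extend Abelard's input by zero to negative times, and apply the map $w\mapsto-\omega(\cdot+1)$ once for each $\lambda_i$. The resulting two-sided sequence $w'$ takes values in $W$ and satisfies $G_0w'=G_1w$. Start the witness at $x(0)$ plus the state that the negative-time part of $w'$ produces at time 0. This witness is exact, so Assumption 4.1 holds with the prescribed active zeros.

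For zeros 2 and 8, Theorem 4.2 gives $k^*=\delta^{-\kappa+o(1)}$ with the following exponents $\kappa$.

| Lookahead | $P=1$ | $P=2$ | $P=4$ | $P=8$ | $P=16$ |
|---|---|---|---|---|---|
| $L$ fixed | 2 | 1 | 2/3 | 1/3 | 0 |
| $L\sim\ell/4$ | 1 | 1/4 | 1/6 | 1/12 | 0 |
| $L\sim\ell/2$ | 1/2 | 0 | 0 | 0 | 0 |

## 6. Discussion and Conclusion

### 6.1. Scope of the Bounds

The generality of Definition 2.2 strengthens the lower bounds, which need no continuity, measurability, or bound on memory. The upper bounds make use of the same generality. Their certificates have the simple form (3.1), but the predicted sets depend on the history and on an opening message whose size grows as $\delta$ decreases. We do not claim that polynomial certificates found by sum-of-squares programming attain them.

We also leave open the true order of the error term in Theorem 4.2, and the trade-off for linear modes that are not square or have higher relative degree.

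### 6.2. Conclusion

We measured what it costs to remove the loss caused by the turn-based game behind ABCs. Under Assumption 4.1, the moduli of the active zeros determine the joint cost in copies, lookahead, and prophecies up to lower-order terms. For bounded contracting dynamics, the worst case is governed by the product $kP^{L+1}$. Corresponding laws for formulae with several quantifier alternations remain to be found.

## 7. Appendix

### 7.1. Proof of Lemma 2.3

Suppose a certificate exists. Every view at a positive time has a unique predecessor. Conditions 1 and 3 therefore let us choose lists $S(v)$ recursively, with $\mathcal B(v,S(v))\le0$ and $S(v')\subseteq f(S(v),W)$ for each successor $v'$. The initial lists are non-secret. Along a play, König's lemma gives a run through these finite nonempty lists. By condition 2, it is a $\delta$-witness.

Conversely, suppose the lists are given. For a view $v$ at time $t$, consider the finite runs that start at a non-secret state, stay $\delta$-close in output, and pass through the lists at times $0,\dots,t$. Let $S^\circ(v)$ be the set of their endpoints. It is nonempty, and $S^\circ(v')\subseteq f(S^\circ(v),W)$ for each successor $v'$. Set $\mathcal B(v,S)=0$ if $S=S^\circ(v)$ and $\mathcal B(v,S)=1$ otherwise. Conditions 1–3 follow. ∎

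### 7.2. Proof of Lemma 3.1

Take the lists of Lemma 2.3, and let $N_0$ be the number of opening messages. Fix $J\ge1$ and fix the blocks $\beta_j$ for $j\ge J$. This leaves $|\mathcal U|^J$ plays. Classify them by their opening message and their first $JD$ prophecy symbols. There are at most $N_0P^{JD}$ classes.

Within a class and for $j<J$, the blocks $\beta_0,\dots,\beta_{j-1}$ determine the view at time $jD$, and hence its list. Plays that share these blocks and have different $\beta_j$ need different elements of that list. Thus at most $k$ values of $\beta_j$ follow any given prefix, and the class has at most $k^J$ members.

It follows that $|\mathcal U|^J\le N_0(kP^D)^J$. Take $J$-th roots and let $J\to\infty$. ∎

### 7.3. Proof of Lemma 3.3

For a view $v$ at time $t$, let $Y^\circ(v)$ be the set of endpoints of $\varepsilon$-chains that pass through the given sets at times $0,\dots,t$. It depends only on $v$ and is nonempty. Define $\mathcal B$ by (3.1) when $S\subseteq X_c$, and put $\mathcal B=1$ otherwise.

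For condition 1, choose a non-secret state within $\varepsilon\le\delta/2$ of each point of $Y^\circ(v)$.

For condition 2, suppose $\mathcal B(v,S)\le0$. Each element of $S$ is then within $\delta/2$ of $Y^\circ(v)$, so its output error is at most $\delta/2+\varepsilon\le\delta$.

Condition 3 is trivial if $S\not\subseteq X_c$. Otherwise let $\Delta=d_H(S,Y^\circ(v))$. For each $y'\in Y^\circ(v')$ there are $y\in Y^\circ(v)$ and $w'\in W$ with $|y'-f(y,w')|\le\varepsilon$. Choose $x'\in S$ within $\Delta$ of $y$, and put $f(x',w')$ into $S'$. Then $|S'|\le k$, and

$$d_H(S',Y^\circ(v'))-\delta/2\le\rho\Delta+\varepsilon-\delta/2=\rho(\Delta-\delta/2).$$

Hence $\mathcal B(v',S')\le\mathcal B(v,S)$. ∎

### 7.4. Proof of Theorem 4.2

All constants, including those in $O(\cdot)$, depend only on the system. We omit the coordinate $\theta$. If $d=0$, then $\Psi=0$ and Step 1 below gives $k^*=1$, so assume $d\ge1$. Write $h_{\min}$ and $h_{\max}$ for the extreme values of the $h_i$.

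**The position of a witness.** Choose state coordinates whose first $d$ basis vectors form a real Jordan basis of $\Lambda$. For a Jordan block with index set $I$, let $h_I$ be the common value of $h_i$ for $i\in I$. There is a function $\gamma(j)=c_0(1+j)^d$, with $c_0\ge1$, such that

$$\|(\Lambda^j\xi)_I\|\le\gamma(|j|)\,2^{h_Ij}\,\|\xi_I\|\qquad(j\in\mathbb Z,\ \xi\in V).\tag{7.1}$$

For a play, and for a finite input word $\beta$ of length $j$, define

$$\zeta(t)=-\sum_{s\ge0}\Lambda^{-s-1}Ew(t+s),\qquad g(\beta)=-\sum_{s<j}\Lambda^{-s-1}E\beta(s).$$

Then $\|\zeta(t)\|\le R$ for a constant $R$, and

$$\zeta(t)=g\big(w(t),\dots,w(t+j-1)\big)+\Lambda^{-j}\zeta(t+j).\tag{7.2}$$

Let $x'$ be a $\delta$-witness with input $w'$, and put $e=x-x'$. Then $e(t+1)=Ae(t)+B_1w(t)-B_0w'(t)$, so $e$ is bounded. Multiplying by $I-KC$, which annihilates $B_0$, gives

$$e(t+1)=Ze(t)+Fw(t)+KCe(t+1).\tag{7.3}$$

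Apply $\Pi_u$ and solve backwards in time. On the range of $\Pi_u$, the powers of $Z^{-1}$ decay exponentially. Since $e$ is bounded and $\|Ce\|\le\delta$, we obtain

$$\|\Pi_ue(t)-\zeta(t)\|\le c_1\delta\qquad\text{for all }t.\tag{7.4}$$

This also holds for $\delta=0$.

**Lower bound.** By the definition of $V$ and the Cayley–Hamilton theorem, $g$ maps $(\mathbb R^m)^d$ onto $V$. As $0$ is interior to $W$, the set $g(W^d)$ contains a cube $[0,c_2]^d$ with $c_2>0$. Padding with zeros shows that $g(W^D)$ contains this cube for every integer $D\ge d$.

Consider two plays as in Lemma 3.1 that first differ in their $j$-th blocks $\beta$ and $\tilde\beta$, and put $t=jD$. They have the same state at time $t$ and the same inputs before time $t+L$. By (7.2),

$$g(\beta)-g(\tilde\beta)=\Lambda^L\big(\zeta(t)-\tilde\zeta(t)\big)-\Lambda^{-D}\big(\zeta(t+L+D)-\tilde\zeta(t+L+D)\big).$$

Suppose they have $\delta$-witnesses that coincide at time $t$. Then $\|\zeta(t)-\tilde\zeta(t)\|\le2c_1\delta$ by (7.4). By (7.1), for every $i$,

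$$|g(\beta)_i-g(\tilde\beta)_i|\le\Delta_i:=(2c_1+2R)\,\gamma(L+D)\,2^{-\min\{\ell-h_iL,\ h_iD\}}.$$

Choose $\mathcal U\subseteq W^D$ so that $g$ maps it bijectively onto the grid in $[0,c_2]^d$ with spacing $2\Delta_i$ along axis $i$. The hypothesis of Lemma 3.1 then holds. Along axis $i$ the grid has at least $\max\{1,c_2/(2\Delta_i)\}$ points. Therefore

$$\log k^*\ge\sum_i\min\{h_iD,(\ell-h_iL)_+\}-bD-O(\log(2+L+D)).\tag{7.5}$$

If $\Psi=0$, there is nothing to prove. Otherwise $L<\ell/h_{\min}$ and $b<\sum_ih_i$, and (4.2) has a maximizer $D^*\le\ell/h_{\min}$. Take $D=\lceil D^*\rceil+d$ in (7.5). The sum is nondecreasing in $D$, and $b(D-D^*)=O(1)$. Hence $\log k^*\ge\Psi-O(\log\ell)$.

**Upper bound.** Since $A$ is stable, Assumption 3.2 holds with $X_c=\{\theta=0\}$.

*Step 1: It suffices to predict $\zeta$.* For an exact witness, $Ce\equiv0$ and the inputs are bounded. Thus $CA^te(0)$ is bounded by a constant for $t<n$. Shifting $x'(0)$ by an unobservable vector of $(A,C)$ gives another exact witness. We may therefore take $e(0)$ in a fixed complement of the unobservable subspace, where it is bounded by a constant. Fix such a witness for every play. By stability, $e(t)$ is then bounded uniformly over plays and times.

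By (7.3) and (7.4),

$$\Pi_ue(t)=\zeta(t),\qquad\Pi_se(t)=Z^t\Pi_se(0)+p(t),\qquad p(t)=\sum_{s<t}Z^{t-1-s}\Pi_sFw(s).$$

We claim that $p$ is uniformly bounded, even if $Z$ has eigenvalues on the unit circle. Given $w$ and $t\ge1$, consider a play whose input consists of $nt$ zeros followed by $w$. Let $\tilde e$ be its error, and put $\xi=\Pi_s\tilde e(0)$. The vectors $Z^{jt}\xi=\Pi_s\tilde e(jt)$ with $j\le n$ are uniformly bounded.

On the range of $\Pi_s$, the characteristic polynomial of $Z^t$ has its roots in the closed unit disc. The absolute values of its coefficients thus sum to at most $2^n$. By Cayley–Hamilton, $Z^{(n+1)t}\xi$ is uniformly bounded too. The claim follows from

$$p(t)=\Pi_s\tilde e((n+1)t)-Z^{(n+1)t}\xi.$$

Consequently, the sequences $(Z^t\Pi_se(0))_{t\ge0}$ form a bounded subset of a finite-dimensional space of bounded sequences. A finite opening message can specify this sequence to within $\varepsilon/4$ in $|\cdot|$, uniformly in $t$. The view at time $t$ determines $x(t)$ and $p(t)$, and

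$$x'(t)=x(t)-p(t)-Z^t\Pi_se(0)-\zeta(t).$$

Suppose that each view yields at most $k$ points, one of which is within $c_3\delta$ of $\zeta(t)$, for a sufficiently small constant $c_3>0$. Then it yields at most $k$ states, one of which is within $\varepsilon/2$ of $x'(t)$. Such approximations of an exact witness form an $\varepsilon$-chain, so Lemma 3.3 applies.

*Step 2: Dividing the prophecy bits.* Put $D_i=(\ell/h_i-L)_+$. The expression maximized in (4.2) is the concave function $\sum_ih_i\min\{D,D_i\}-bD$. At a maximizer $D^*$, its one-sided derivatives give

$$\sum_{i:D_i>D^*}h_i\le b,\qquad\text{and}\qquad b\le\sum_{i:D_i\ge D^*}h_i\quad\text{if }D^*>0.$$

Set $b_i=h_i$ if $D_i>D^*$, and $b_i=0$ if $D_i<D^*$. Choose the remaining $b_i\in[0,h_i]$ so that $\sum_ib_i\le b$, with equality if $D^*>0$. Then

$$\sum_i(h_i-b_i)D_i=\sum_i(h_i-b_i)\min\{D^*,D_i\}=\Psi.\tag{7.6}$$

*Step 3: The prophecy.* Put

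$$M=\lceil\sqrt\ell\,\rceil,\qquad\eta=\frac{c_3\delta}{\gamma(M)2^{h_{\max}M}},\qquad Q_i=\lfloor2^{b_iM}\rfloor.$$

Let $q(j)\in\mathbb Z^d$ be a nearest integer vector to $\zeta(jM)/\eta$. For $j\ge1$, the symbols at times $(j-1)M,\dots,jM-1$ encode the residues $q_i(j)\bmod Q_i$. This is possible because $\prod_iQ_i\le P^M$.

Let $r_i$ be the least natural number with

$$\gamma(r_iM+L)\,2^{-h_i(r_iM+L)}R\le\eta/2.\tag{7.7}$$

It depends only on the Jordan block of $i$. We have $\log(1/\eta)=\ell+O(M)$ and $\log\ell=O(M)$. Hence there is a constant $c_4$ such that $\gamma(T)2^{-h_iT}R\le\eta/2$ for all $T\ge\ell/h_i+c_4M$. It follows that

$$r_iM\le D_i+O(M),\qquad r_i=O(M),\qquad r_i=0\ \text{ if }L\ge\ell/h_i+c_4M.\tag{7.8}$$

Add $q(0),\dots,q(\max_ir_i)$ to the opening message. These vectors range over a finite set.

*Step 4: The lists.* Fix a view at time $t$, and put $j=\lfloor t/M\rfloor$. For each Jordan block $I$, with common value $r$ of the $r_i$, we construct candidates of which one is within $\eta/2$ of $\zeta_I(jM)$.

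If $j\le r$, the opening message supplies the single candidate $\eta q_I(j)$. Otherwise, the view contains all inputs before time $jM+L$. By (7.1), (7.2), and (7.7), they determine one candidate within $\eta/2$ of $\zeta_I((j-r)M)$.

We advance from index $j'$ to $j'+1$, for $j'=j-r,\dots,j-1$. By (7.2), a known affine map with linear part $\Lambda^M$ sends $\zeta_I(j'M)$ to $\zeta_I((j'+1)M)$. Apply this map to each candidate. As new candidates, keep all points $\eta q$, $q\in\mathbb Z^I$, that have the announced residues of $q_I(j'+1)$ and lie within $(\gamma(M)2^{h_IM}+1)\eta/2$ of an image.

If an old candidate was within $\eta/2$ of the true value, then $\eta q_I(j'+1)$ is kept. This point is again within $\eta/2$ of the true value. Each candidate produces at most $\prod_{i\in I}n_i$ new ones, where

$$n_i=1+\Big\lfloor\frac{\gamma(M)2^{h_iM}+1}{Q_i}\Big\rfloor.$$

Take the product of the candidate sets over the Jordan blocks, and advance it from time $jM$ to time $t$ using the known inputs. By the choice of $\eta$, one resulting point is within $c_3\delta$ of $\zeta(t)$. Step 1 now gives

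$$k^*\le\prod_in_i^{r_i}.\tag{7.9}$$

Steps 3 and 4 used only $b_i\ge0$ and $\sum_ib_i\le b$. For the rates of Step 2, we have $\log n_i\le(h_i-b_i)M+O(\log M)$. By (7.6) and (7.8),

$$\log k^*\le\sum_i(h_i-b_i)D_i+O(M\log M)=\Psi+O(\sqrt\ell\,\log\ell).\qquad∎$$

### 7.5. Proof of Corollary 4.3

(a) For $b=0$ we have $\Psi=\sum_i(\ell-h_iL)_+=d\ell+o(\ell)$.

(b) Let $H=\sum_{i:\tau h_i<1}h_i$, and suppose $b<H$. Choose $\kappa>0$ smaller than every positive number among the $1/h_i-\tau$. Taking $D=\kappa\ell$ gives $\Psi\ge(H-b)\kappa\ell$ for small $\delta$, which proves the first claim.

For the second claim we use (7.9). If $\tau h_i>1$, set $b_i=0$; then $r_i=0$ for small $\delta$ by (7.8). For the other indices, if there are any, choose fixed rates $b_i>h_i$ with sum at most $b$. Then $n_i=1$ once $M$ is large. Every factor in (7.9) thus equals 1.

(c) Let $D>0$. Comparing $h_i$ with $\ell/(D+L)$ shows that $\min\{h_iD,(\ell-h_iL)_+\}\le\ell D/(D+L)$. Moreover,

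$$\frac{d\ell D}{D+L}-bD=d\ell+bL-\frac{d\ell L}{D+L}-b(D+L)\le\big(\sqrt{d\ell}-\sqrt{bL}\big)^2.$$

The left side is nonpositive if $bL\ge d\ell$. Now apply Theorem 4.2. ∎

### 7.6. Proof of Theorem 4.4

(a) In each nonempty fibre of $C$ in $X_c$, fix a maximal $\varepsilon/2$-separated set. It is an $\varepsilon/2$-net of the fibre. By volume comparison it has at most $c\delta^{-\nu}$ points, with $c$ independent of the fibre. Split each net into at most $P^{L+1}$ numbered groups of at most $k$ points.

Let $t_j=j(L+1)+L$ and $I_j=\{t_j-L,\dots,t_j\}$. For each play, fix an exact witness $x'$. Let $g_j$ be a net point within $\varepsilon/2$ of $x'(t_j)$ in the fibre over $Cx(t_j)$. The prophecy announces the number of the group of $g_j$ during $I_{j-1}$, or in the opening message if $j=0$. The view at the first time of $I_j$ determines $x(0),\dots,x(t_j)$, and hence the group itself.

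We define the sets $Y$ on $I_j$ from this view, by induction on $j$. Call a point of the announced group *live* if it is the endpoint at time $t_j$ of an $\varepsilon$-chain that passes through the sets already defined before $I_j$. For each live point, select one such chain as a function of the view. For $t\in I_j$, let $Y(v_t)$ consist of the points of the selected chains at time $t$. It has at most $k$ elements.

We claim that $g_j$ is live. For $j=0$, use the chain $x'(0),\dots,x'(t_0-1),g_0$. For $j\ge1$, extend the chain selected for $g_{j-1}$ by

$$x'(t_{j-1}+1),\ \dots,\ x'(t_j-1),\ g_j.$$

The new points have exactly the required outputs. Each new step joins points within $\varepsilon/2$ of consecutive states of $x'$, so its error is at most $(1+\rho)\varepsilon/2\le\varepsilon$. This proves the claim. The chain selected for $g_j$ passes through all the sets up to time $t_j$, so Lemma 3.3 applies.

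(b) Take $X_c=\{\theta=0\}$ and the norm $\max\{\|y\|,|r|,2\|z\|,|\theta|\}$. Assumption 3.2 holds with $\rho=1/2$, and the fibres have dimension $\nu$.

Given a play with inputs $(u(t),\sigma(t))$, put

$$z'(t)=\sum_{s\ge t}\sigma(t)\cdots\sigma(s-1)\,(1-\sigma(s))\,u(s).\tag{7.10}$$

The weights are nonnegative and sum to at most 1, so $z'(t)\in[-1,1]^\nu$. Also $z'(t)-\sigma(t)z'(t+1)=(1-\sigma(t))u(t)$. Hence the run from $(y(0),r(0),z'(0),0)$ with inputs $(z'(t+1),\sigma(t))$ is an exact witness.

Now consider any $\delta$-witness, with hidden coordinate $z'$ and second input $\sigma'$. Its outputs at time $t+1$ give

$$|\sigma'(t)-\sigma(t)|\le\delta,\qquad\|z'(t)-\sigma'(t)z'(t+1)-(1-\sigma(t))u(t)\|\le\delta.$$

Thus the input $(0,1)$ at time $t$ forces $\|z'(t)-z'(t+1)\|\le2\delta$, and the input $(u,0)$ forces $\|z'(t)-u\|\le2\delta$.

Apply Lemma 3.1 with $D=L+1$ and a prefix of $L$ inputs $(0,1)$. Each block consists of one input $(u,0)$ followed by $L$ inputs $(0,1)$. If block $j$ carries the value $u$, then every $\delta$-witness satisfies

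$$\|z'(jD)-u\|\le2(L+1)\delta.\tag{7.11}$$

Let $u$ range over a grid of spacing $5(L+1)\delta$ in $[-1,1]^\nu$, starting from a corner. By (7.11), different values force different witness states. The grid has at least $2/(5(L+1)\delta)\ge1/(3(L+1)\delta)$ points along each axis, which gives the bound. ∎

### 7.7. Proof of Proposition 4.5

Let $X_c$ be the set of states reachable from non-secret states. Repeat the construction of Theorem 4.4(a) with $\varepsilon=0$, taking each whole fibre as its net. The chains are then runs, so no contraction is needed. König's lemma gives an exact witness through the lists, and Lemma 2.3 gives the certificate.

For necessity, take a set $U\subseteq[-1,1]$ of $N$ points that contains 0. Restrict $\mathfrak S_1$ to the inputs $U\times\{0,1\}$ and to the finite invariant state set $(U-U)\times\{0,1\}\times U\times\{0,1\}$. Exactly $N$ non-secret states share each output value. The sequence (7.10) takes values in $U$, so the restricted system is exactly opaque. Lemma 3.1 and (7.11), with $\delta=0$ and $u$ ranging over $U$, give $kP^{L+1}\ge N$. ∎

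### 7.8. Proof of Proposition 5.1

Suppose that the view at each time $t$ determines an estimate $\hat\omega(t)\in[-1,1]$ with

$$|\hat\omega(t+1)-\lambda\hat\omega(t)+(\lambda-1)w(t)|\le\delta.\tag{7.12}$$

On non-secret states $x'$, with $e=x(t)-x'$, define

$$\mathcal B(v,\{x'\})=\min\big\{1,\ \max\{|e_1|-\delta,\ |e_2+\lambda\hat\omega(t)|\}\big\},$$

and put $\mathcal B=1$ on secret states. The input $w'=-\hat\omega(t+1)$ gives $e_2^++\lambda\hat\omega(t+1)=0$ and $|e_1^+|-\delta\le|e_2+\lambda\hat\omega(t)|$. This proves condition 3. Condition 1 holds with $e(0)=(0,-\lambda\hat\omega(0))$, and condition 2 is immediate.

(a) Let $\hat\omega(t)$ be the sum of the first $L$ terms of $\omega(t)$. The left side of (7.12) equals $(\lambda-1)\lambda^{-L}|w(t+L)|$, which proves sufficiency.

For necessity, take a $\delta$-witness and put $\xi(t)=e_2(t)+\lambda\omega(t)$. This sequence is bounded and satisfies $\xi(t)-\xi(t+1)/\lambda=e_1(t+1)$. Hence $|\xi(t)|\le\lambda\delta/(\lambda-1)$.

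In Lemma 3.1, let $\mathcal U$ consist of the two constant blocks $\pm1$ of length $D$. For two plays that first differ in block $j$, the values $\omega(jD)$ differ by at least $2\lambda^{-L}(1-2\lambda^{-D})$. Their witnesses can therefore coincide at time $jD$ only if

$$\delta\ge(\lambda-1)\lambda^{-L}(1-2\lambda^{-D}).$$

If $\delta<(\lambda-1)\lambda^{-L}$, this fails for large $D$. The lemma then gives $kP^D\ge2$, which excludes $P=k=1$.

(b) If $P<\lambda$, apply Corollary 4.3(b) with $\tau=0$.

Let $P\ge\lambda$ and $\eta=\delta/(\lambda+1)$. The opening message supplies $\hat\omega(0)\in[-1,1]$ within $\eta$ of $\omega(0)$. If $|\hat\omega(t)-\omega(t)|\le\eta$, then $\omega(t+1)$ lies in the interval of radius $\lambda\eta$ around $\lambda\hat\omega(t)-(\lambda-1)w(t)$. Divide this interval into $P$ equal parts, and let the symbol at time $t$ name a part containing $\omega(t+1)$. Let $\hat\omega(t+1)$ be the midpoint of that part, clipped to $[-1,1]$. Its error is at most $\lambda\eta/P\le\eta$. The left side of (7.12) is thus at most $\eta+\lambda\eta=\delta$. ∎
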